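# Sharp regularity and junction exponents for Caputo fractional optimal control problems with first-order running state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Pontryagin extremals of optimal control problems for Caputo systems of order $\alpha\in(0,1)$ with smooth data and finitely many running state constraints. We work near an interior time at which the control stays in a compact subset of the interior of the control set, the Hamiltonian satisfies a strong convexity condition in the control, and the active state constraints are of first order and linearly independent. For dynamics that are not affine in the control, we also assume that the control is continuous at that time. For $\alpha=1$, Hager's theorem gives Lipschitz controls under such conditions. We prove its sharp fractional counterpart. The measure multipliers have Hölder continuous densities, the state is continuously differentiable, and the control is Hölder continuous with an exponent larger than $\max\{\alpha,1-\alpha\}$. At the given time, either the control is log-Lipschitz, or its pointwise Hölder exponent is exactly
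$$1-\tfrac1\pi\arcsin(\cos\vartheta\,\sin\pi\alpha),$$
where $\vartheta$ is one of the finitely many acute critical angles of a cone built from the constraint gradients. Linear-quadratic problems with smooth data realize every one of these exponents. The logarithmic loss occurs already for one constraint.

**Keywords:** fractional optimal control; running state constraints; regularity of multipliers; junction conditions; fractional obstacle problem; critical angles

**Mathematics Subject Classification:** 26A33, 35R35, 49K15, 49N60

## 1. Introduction

Fractional differential equations describe systems with memory, and the first-order theory of their optimal control is by now well developed; see [2–5] and the references therein. Moon [1] stated a Pontryagin maximum principle for Caputo systems with terminal constraints and running state constraints $G_i(t,X(t))\le0$, $i=1,\dots,q$.

The adjoint equation in [1] is driven by measures $d\theta_i$. The maximum principle says that they are nonnegative and carried by the contact times, and leaves their structure open. This matters more than in the classical case, because an atom at $\tau$ gives the adjoint a pole $(\tau-t)^{\alpha-1}$ instead of a jump. In the example of [1], the measure is approximated by finitely many point masses. Other computational work [6, 7] discretizes the problem directly. To justify or improve such methods, one needs to know how the multipliers and the control behave when constraints become active or inactive.

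For ordinary differential equations, the answer is classical. Under strong convexity in the control and linear independence of the active first-order constraints, the control and the functions $\theta_i$ are Lipschitz. This is due to Hager [8] and Malanowski [9]; see [10–12] for extensions and junction conditions, and [13] for a recent numerical use of junction exponents. Bonnans and de la Vega [14] extended the Lipschitz theorem to Volterra equations with regular kernels. These proofs differentiate the constraint and solve for the multiplier at each time. For a Caputo system, the corresponding relation is nonlocal. We know of no earlier regularity theory for this case.

In this paper, we determine the regularity of Caputo extremals near an interior time under the analogous hypotheses, with inactive control constraints (Definition 3.2). No assumption is made on the structure of the contact sets. The main result, Theorem 5.1, and the examples in Theorem 6.1 show the following.

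- Each $d\theta_i$ has a Hölder continuous density, so it has no atoms and no singular part.
- With one active constraint, the control is log-Lipschitz at the contact time. It need not be Lipschitz there.
- With several active constraints, a power can be lost. The possible pointwise exponents below $1$ are exactly the numbers
$$\gamma(\rho):=1-\tfrac1\pi\arcsin(\rho\sin\pi\alpha),\tag{1.1}$$
where $\rho$ is the cosine of an acute critical angle, in the sense of Iusem and Seeger [15], of an explicit polyhedral cone.
- The best Hölder exponent valid for all such extremals is $\alpha^*:=\max\{\alpha,1-\alpha\}$.

Thus the angles between the constraints, which affect only the constants in Hager's theorem, determine the regularity class when $\alpha<1$.

The proof starts from the fact that the left derivative in the state equation and the right derivative in the adjoint equation compose to $(-\Delta)^\alpha$. To leading order, the slacks $y$ and the multipliers $\mu$ solve
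$$(-\Delta)^\alpha y=A\mu,\qquad y\ge0,\qquad\mu\ge0,\qquad y_i\mu_i=0,\tag{1.2}$$
with a positive definite matrix $A$. For one constraint, this is the fractional obstacle problem, whose optimal $C^{1+\alpha}$ regularity was proved by Caffarelli, Salsa and Silvestre [16]. The coupled system has no comparison principle in general, and $C^{1+\alpha}$ regularity can fail for it.

We borrow the extension of Caffarelli and Silvestre [17], the use of Almgren's frequency in thin obstacle problems [16, 18], and the derivation of Schauder estimates from Liouville theorems [19, 20]. Andersson [21] used blow-up and a Liouville theorem in place of comparison for the Signorini problem of elasticity, where a single component is constrained and the scalar exponent persists. For $\alpha=1/2$ and two constraints, our singular solution of (1.2) is the familiar conformal map onto a reentrant sector.

The paper is organized as follows. Section 2 collects tools from fractional calculus, and Section 3 formulates the problem. Section 4 studies (1.2). The main result is stated in Section 5, shown to be sharp in Section 6, and proved in Section 7. Section 8 concludes.

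## 2. Preliminaries on fractional calculus

Vector inequalities are componentwise. We write $t_\pm=\max\{\pm t,0\}$ and $\delta_h\phi=\phi(\cdot+h)-\phi$. For noninteger $s>0$, $C^s$ is the usual space of bounded Hölder functions, and $C^{1+}=\bigcup_{1<s<2}C^s$. For $s<1$, $[\phi]_s$ and $[\phi]_{s,r}$ are the Hölder seminorms on $\mathbb R$ and on $(-r,r)$. A *cutoff* is a function $\zeta\in C_c^\infty(\mathbb R)$ with $0\le\zeta\le1$ and $\zeta=1$ near $0$.

**Definition 2.1.** Let $k(t)=t^{\alpha-1}/\Gamma(\alpha)$ for $t>0$ and $k(t)=0$ otherwise, and let $c_0=\alpha/\Gamma(1-\alpha)$. The left and right fractional integrals and derivatives are
$$I^\alpha_\pm\mu(t)=\int k(\pm(t-s))\,d\mu(s),\qquad D^\alpha_\pm\phi(t)=c_0\int_0^\infty\frac{\phi(t)-\phi(t\mp h)}{h^{1+\alpha}}\,dh .$$
For merely bounded $\phi$, the derivatives are understood as distributions.

We use the following standard facts [22].

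- The operators $I^\alpha_\pm$ and $D^\alpha_\pm$ have symbols $(\pm i\xi)^{-\alpha}$ and $(\pm i\xi)^\alpha$. They are mutually inverse on compactly supported distributions, and they preserve smoothness on open sets. Also $D_-^\alpha D_+^\alpha=(-\Delta)^\alpha$.
- On compactly supported functions, $I_\pm^\alpha$ maps $L^\infty$ to $C^\alpha$, and $C^s$ to $C^{s+\alpha}$ for $0<s<1$, $s+\alpha\neq1$.
- $[D_\pm^\alpha\phi]_{s-\alpha}\le C[\phi]_s$ for $\alpha<s<1$.

For $\chi\in C_c^\infty$, Definition 2.1 gives
$$D_+^\alpha(\chi\phi)(t)=\chi(t) D_+^\alpha\phi(t)+\int\mathcal K(t,s)\phi(s)\,ds,\qquad\mathcal K(t,s)=c_0\frac{\chi(t)-\chi(s)}{(t-s)^{1+\alpha}}\mathbb 1_{s<t}.\tag{2.1}$$

Define the entire functions
$$\rho_\kappa=\frac{\sin\pi(\kappa-\alpha)}{\sin\pi\alpha},\qquad L_\kappa=\frac{-\pi}{\sin\pi\alpha\;\Gamma(1+\kappa)\Gamma(2\alpha-\kappa)}.$$
For $0<\kappa\le1+\alpha$, $L_\kappa$ has the sign of $\kappa-2\alpha$. The Fourier transform of $t_\pm^b$ on $\xi\ne0$ is $\Gamma(b+1)(\pm i\xi)^{-b-1}$. Hence, for $\alpha<\kappa\le1+\alpha$ with $\kappa\ne2\alpha$, the two sides of
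$$L_\kappa(-\Delta)^\alpha t_\pm^\kappa=\rho_\kappa t_\pm^{\kappa-2\alpha}+t_\mp^{\kappa-2\alpha}\tag{2.2}$$
have the same Fourier transform on $\xi\ne0$. For $\alpha<\kappa<2\alpha$, homogeneity makes (2.2) an exact identity.

**Lemma 2.1.** *Let $g$ be smooth, let $x\in C^s(\mathbb R;\mathbb R^n)$ with $\alpha\le s<1$ and $D_+^\alpha x\in L^\infty$, and put $E=D_+^\alpha[g(x)]-g'(x)D_+^\alpha x$. Then $E\in C^{s'}$ for every $s'<s$. If $x\in C^{1+}$, then $E\in C^{1+}$.*

*Proof.* Put $e_h=\delta_{-h}[g(x)]-g'(x)\delta_{-h}x$ and $\tilde h=\min\{h,1\}$. By Taylor's formula, $e_h$ is quadratic in $\delta_{-h}x$, so $\|e_h\|_\infty\le C\tilde h^{2\alpha}$ and $\|e_h\|_{C^s}\le C\tilde h^\alpha$. Mollifying $x$ and passing to the limit gives
$$E=-c_0\int_0^\infty e_h\,h^{-1-\alpha}dh .$$
By interpolation, $\|e_h\|_{C^{s'}}\le C\tilde h^{\alpha(2-s'/s)}$, so the integral converges in $C^{s'}$. If $x\in C^{1+\epsilon}$, then $\|e_h\|_{C^1}\le C\tilde h$ and $\|e_h\|_{C^{1+\epsilon}}\le C$. The integral then converges in $C^{1+\epsilon'}$ for $\epsilon'<\epsilon(1-\alpha)$. $\square$

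**Lemma 2.2.** *Let $\mu\geq0$ be a compactly supported finite measure with $w=I_-^\alpha\mu\in L^\infty$, and put $K=I_-^\alpha[b\mu]-bw$. If $b\in C^s$ with $0<s<1$, then $K\in C^s$. If $b\in C^{1+}$ and $\mu$ has a Hölder continuous density, then $K\in C^{1+}$.*

*Proof.* By lower semicontinuity, $w\le\|w\|_{L^\infty}$ everywhere. For $h>0$,
$$\delta_hK(t)=\int\big(k(r-t-h)-k(r-t)\big)\big(b(r)-b(t)\big)d\mu(r)-\delta_hb(t)\,w(t+h).$$
The integrand is bounded by $Ch^s(k(r-t-h)+k(r-t))$. This is immediate for $r-t\le2h$, and follows from the mean value theorem otherwise. Hence $K\in C^s$. The second assertion follows from
$$K'(t)=(1-\alpha)\int_0^\infty k(h)\frac{\delta_hb(t)}h\,\mu(t+h)\,dh-b'(t)w(t).\qquad\square$$

**Lemma 2.3.** *Let $\alpha<s<1\le\kappa\le1+\alpha$. Suppose that $\phi$ is bounded and $[\phi]_{s,r}\le Cr^{\kappa-s}$ for small $r$. Then $[D_\pm^\alpha\phi]_{s-\alpha,r}\le C'r^{\kappa-s}$ for small $r$, with an additional factor $|\log r|$ if $\kappa=1+\alpha$.*

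*Proof.* We may assume $\phi(0)=0$. Let $\chi$ be a cutoff equal to $1$ on $[-2,2]$, and let $\chi_r=\chi(\cdot/r)$. Then $[\chi_r\phi]_s\le Cr^{\kappa-s}$, which controls $D^\alpha_\pm(\chi_r\phi)$. On $(-r,r)$, the derivative of $D^\alpha_\pm((1-\chi_r)\phi)$ is bounded by $C\int_{2r}^\infty\min\{t^\kappa,1\}t^{-2-\alpha}dt$. Multiplying by $r^{1-s+\alpha}$ gives the result. $\square$

Finally, we recall the extension of [17]. Put $a=1-2\alpha$, and let $P_z(t)=c_1z^{2\alpha}(t^2+z^2)^{-1/2-\alpha}$ have integral $1$. Then $Y=P_z*y$ solves $\operatorname{div}(z^a\nabla Y)=0$ in $\{z>0\}$ and has trace $y$. For a suitable $c_2>0$, its *flux* $-c_2\lim_{z\downarrow0}z^aY_z$ equals $(-\Delta)^\alpha y$. The function $z^{2\alpha}$ solves the same equation, with zero trace and nonzero constant flux.

Let $B_r$ be the upper half-disc of radius $r$, including its open diameter. On $B_r$, the spaces $L^2$ and $H^1$ are taken with respect to $dm=c_2z^adt\,dz$. We use the usual weighted Poincaré, Rellich and trace theorems [17, 23]. In particular, $\|\Xi(\cdot,0)\|_{H^\alpha(\mathbb R)}\le C_r\|\nabla\Xi\|_{L^2}$ for $\Xi$ supported in $\overline{B_r}$.

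## 3. State-constrained fractional optimal control problem

Let $U\subset\mathbb R^{n_u}$, $\beta\ge1$ and $\varpi(t)=(t_f-t)^{\beta-1}/\Gamma(\beta)$. As in [1], consider
$$(\mathbf P)\qquad\text{minimize}\quad\int_{t_0}^{t_f}\varpi(t)\,l(t,X(t),u(t))\,dt+l_f(X(t_0),X(t_f))$$
subject to
$${}^CD^\alpha_{t_0+}X=f(t,X,u),\quad u(t)\in U,\quad(X(t_0),X(t_f))\in\mathcal C,\quad G_i(t,X(t))\le0,\quad i=1,\dots,q .$$

**Assumption 3.1.** The functions $f$, $l$ and $G_i$ are of class $C^\infty$.

The Hamiltonian is $\mathcal H=\langle p,f\rangle+\lambda\varpi l$. A bar denotes evaluation along the process. Functions and measures on $[t_0,t_f]$ are extended by zero.

**Definition 3.1.** An *extremal* consists of a continuous $\bar X$, a measurable $U$-valued $\bar u$, a number $\lambda\ge0$, a function $p$ and bounded nondecreasing functions $\theta_i$ with the following properties. The functions $p,\bar f,\partial_X\bar{\mathcal H}$ are integrable, $\bar u(t)$ minimizes $\mathcal H(t,\bar X(t),p(t);\cdot)$ over $U$ for a.e. $t$, and for some $p_f\in\mathbb R^n$,
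$$\bar X=\bar X(t_0)+I_+^\alpha\bar f,\qquad p=k(t_f-\cdot)p_f+I_-^\alpha\Big[\partial_X\bar{\mathcal H}^\top+\sum_i\partial_X\bar G_i^\top d\theta_i\Big]\quad\text{a.e.},\tag{3.1}$$
$$\bar G_i\le0,\qquad\int\bar G_i\,d\theta_i=0,\qquad i=1,\dots,q.\tag{3.2}$$

These are conditions (ii), (iv) and (v) of [1, Theorem 5.1], with the adjoint equation in integral form. We require only $p\in L^1$, since the right side of (3.1) may be unbounded. Our results apply to extremals whether or not they are optimal.

Fix $\tau\in(t_0,t_f)$ and put
$$\mathcal I=\{i:\bar G_i(\tau)=0\},\qquad B(t)=\partial_X\bar G_{\mathcal I}(t),\qquad N(t)=B(t)\,\partial_u\bar f(t).$$

**Definition 3.2.** An extremal is *regular at $\tau$* if the following three conditions hold.

(i) For a.e. $t$ near $\tau$, $\bar u(t)$ lies in a fixed compact convex subset $U_0$ of the interior of $U$.

(ii) One of the following holds:

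- (a) $f$ is affine in $u$, $\lambda>0$, and $\partial_u^2l(\tau,\bar X(\tau),u)$ is positive definite for $u\in U_0$;
- (b) $\bar u$ is continuous at $\tau$, and $\partial_u^2\bar{\mathcal H}$ is uniformly positive definite a.e. near $\tau$.

(iii) The rows of $N(\tau)$ are linearly independent.

Condition (iii) says that the active constraints are of first order and independent. In case (a), $N$ does not depend on $\bar u$, and no continuity of $\bar u$ is assumed.

**Definition 3.3.** Let $A$ be a symmetric positive definite $d\times d$ matrix. A *critical pair with cosine $\rho$* is a pair $(\mu_+,\mu_-)\neq(0,0)$ of vectors in $\mathbb R^d$ such that
$$\mu_\pm\ge0,\qquad A(\mu_\mp-\rho\mu_\pm)\ge0,\qquad\langle\mu_\pm,A(\mu_\mp-\rho\mu_\pm)\rangle=0 .\tag{3.3}$$
Let $\Sigma(A)$ be the set of $\rho\in(0,1)$ for which such a pair exists. For disjoint index sets $S,T$, put
$$A^{T|S}=A_{TT}-A_{TS}A_{SS}^{-1}A_{ST}.$$
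Finally, with $\gamma$ as in (1.1), let
$$\rho_*(A)=\max\Big(\{0\}\cup\bigcup_{S,T}\Sigma(A^{T|S})\Big),\qquad\gamma_*(A)=\gamma(\rho_*(A)).$$

If $A$ is the Gram matrix of vectors $n_i$, then $\Sigma(A)$ is the set of cosines of the acute critical angles [15] of the cone they generate. The matrix $A^{T|S}$ is the Gram matrix of the $n_i$, $i\in T$, after projection orthogonally to the $n_i$, $i\in S$. The finiteness assertion below is known [15]; we include its short proof.

**Lemma 3.1.** *(i) $\Sigma(A)$ is finite, and hence $\alpha^*<\gamma_*(A)\le1$.*

*(ii) If $d=1$, then $\Sigma(A)=\emptyset$. If $d=2$, then $\Sigma(A)=\{A_{12}/\sqrt{A_{11}A_{22}}\}\cap(0,1)$.*

*(iii) $\gamma_*(A)=1$ if and only if $A_{ij}\le0$ for all $i\ne j$.*

*Proof.* Let (3.3) hold with $0<\rho<1$. Then $\langle\mu_+,A\mu_-\rangle=\rho\langle\mu_\pm,A\mu_\pm\rangle$ for both signs. So both vectors are nonzero, and $\rho$ is the cosine of their angle for the inner product given by $A$.

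(i) If $I$ and $J$ are the supports of $\mu_+$ and $\mu_-$, then (3.3) shows that $\rho^2$ is an eigenvalue of $A_{II}^{-1}A_{IJ}A_{JJ}^{-1}A_{JI}$. There are finitely many such numbers. Moreover, $\gamma$ decreases from $\gamma(0)=1$ to $\gamma(1)=\alpha^*$.

(ii) If $\mu_\pm$ had full support, then $\mu_\mp=\rho\mu_\pm$, and the cosine would be $1$. This settles $d=1$. For $d=2$, the vectors must lie on different axes. Conversely, $e_1/\sqrt{A_{11}}$ and $e_2/\sqrt{A_{22}}$ satisfy (3.3) with the stated cosine.

(iii) If some $A_{ij}>0$ with $i\neq j$, apply (ii) to $T=\{i,j\}$ and $S=\emptyset$. Positive definite matrices with nonpositive off-diagonal entries have nonnegative inverses, and this class is closed under principal submatrices and Schur complements [24]. For such a matrix, (3.3) is impossible, because the vectors $x_\pm=A(\mu_\mp-\rho\mu_\pm)\geq0$ would satisfy
$$\langle x_+,A^{-1}x_-\rangle=-\rho(1-\rho^2)\langle\mu_-,A\mu_-\rangle<0.\qquad\square$$

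## 4. Regularity results on fractional complementarity systems

This section does not involve the control problem. Throughout, $A$ is symmetric positive definite, and $\langle x,x'\rangle_*=\langle x,A^{-1}x'\rangle$, with norm $|\cdot|_*$.

**Definition 4.1.** A pair $(y,\mu)$ is *complementary* if $y:\mathbb R\to\mathbb R^d$ is continuous and nonnegative, the $\mu_i$ are nonnegative Radon measures, and $y_i\mu_i=0$ for all $i$. It is *admissible* if, in addition, $y$ and $\mu$ have compact support and the functions
$$v=D_+^\alpha y,\qquad w=I_-^\alpha\mu$$
are bounded.

The first estimate uses only monotonicity. It will allow us to linearize the optimality system.

**Lemma 4.1.** *Let $(y,\mu)$ be admissible. Suppose that, for some $c>0$ and all $t,t'$ outside a null set,*
$$\langle v(t)-v(t'),w(t)-w(t')\rangle\ge c|w(t)-w(t')|^2-C|t-t'|^\alpha .$$
*Then $w$ has a representative in $C^{\alpha/8}(\mathbb R)$.*

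*Proof.* Let $0<h\le R/4$. Put $\chi=\chi_0((\cdot-t_1)/R)$, where $\chi_0$ is a cutoff equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Complementarity gives $\int\chi\,\delta_hy\cdot d(\delta_h\mu)\le0$. By Fubini's theorem and (2.1), this reads
$$\int\chi\langle\delta_hv,\delta_hw\rangle\,dt\le-\int\langle W,\delta_hw\rangle\,dt,\qquad W(t)=\int\mathcal K(t,s)\,\delta_hy(s)\,ds.\tag{4.1}$$
Note that $y=I_+^\alpha v\in C^\alpha$. We claim that
$$|W(t)|\le C[y]_\alpha(h/R)^{3/4}(1+|t-t_1|/R)^{-1-\alpha}.$$

By scaling, take $R=1$ and $t_1=0$. For any constant vector $e$,
$$W(t)=\int(\mathcal K(t,s-h)-\mathcal K(t,s))(y(s)-e)\,ds .$$
If $|t|\le4$, take $e=y(t)$. Use $|\mathcal K|\le C|t-s|^{-\alpha}$ on $|t-s|\le2h$, and $|\partial_s\mathcal K|\le C|t-s|^{-1-\alpha}(1+|t-s|)^{-1}$ elsewhere. This gives $|W|\le C[y]_\alpha h|\log h|$. If $|t|>4$, take $e=y(0)$. Now $\mathcal K(t,\cdot)$ is supported in $[-2,2]$, and its derivative is at most $C|t|^{-1-\alpha}$. The claim follows.

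Let $\Lambda^2=\sup_{t_1}\int_{t_1-R}^{t_1+R}|\delta_hw|^2dt$, which is finite. Splitting the right side of (4.1) into intervals of length $2R$, we obtain
$$\Lambda^2\le CRh^\alpha+C(h/R)^{3/4}R^{1/2}\Lambda.$$
For small $h$, choose $R=h^{1-\alpha/2}$. Then $\Lambda^2\le Ch^{1+\alpha/4}$. If $I$ is a short interval and $h\le|I|$, it follows that
$$\int_I|\delta_hw|^2dt\le(1+|I|/R)\Lambda^2\le C|I|^{1+\alpha/4}.$$
Averaging over $h\in(0,|I|)$ gives $\int_I|w-w_I|^2dt\le C|I|^{1+\alpha/4}$, where $w_I$ is the mean of $w$ on $I$. Campanato's criterion completes the proof. $\square$

We next localize (1.2) by means of the extension.

**Definition 4.2.** A function $Y\in H^1_{\rm loc}(B_R;\mathbb R^d)$ with trace $y\ge0$ is a *solution with forcing $F$* if
$$\int\langle\nabla Y,\nabla\Xi\rangle_*\,dm\ge\int\langle F,\Xi(\cdot,0)\rangle_*\,dt\tag{4.2}$$
for all $\Xi\in H^1$ with compact support in $B_R$ and $y+\Xi(\cdot,0)\ge0$. It is *unforced* if $F=0$, and *global* if $R=\infty$.

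Let $Y,Y'$ be solutions with forcings $F,F'$, and put $V=Y-Y'$. Let $\eta\geq0$ be Lipschitz with compact support. Testing with $-\epsilon\eta V$ and $\epsilon\eta V$, respectively, gives
$$\int\langle\nabla V,\nabla(\eta V)\rangle_*\,dm\le\int\eta\langle F-F',V\rangle_*\,dt.\tag{4.3}$$
For smooth $\eta$, replace $\eta$ by $\eta^2$ and use the trace inequality. This yields
$$\|\nabla(\eta V)\|_{L^2}+\|(\eta V)(\cdot,0)\|_{H^\alpha}\le C\big(\|V\nabla\eta\|_{L^2}+\|\eta(F-F')\|_{H^{-\alpha}}\big).\tag{4.4}$$

**Lemma 4.2.** *(i) Let $Y_j$ be solutions that are bounded in $L^2_{\rm loc}$, with forcings tending to $0$ locally uniformly. Then a subsequence converges strongly in $H^1_{\rm loc}$ to an unforced solution.*

*(ii) Let $\alpha^*<\sigma<1$. There is $s\in(\alpha,1)$ such that every solution in $B_4$ satisfies*
$$[y]_{s,1}\le C\big(\|Y\|_{L^2(B_4)}+\|F\|_{C^{\sigma-\alpha}(-4,4)}\big).$$

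*Proof.* (i) Inequality (4.4) with $Y'=0$ gives $H^1_{\rm loc}$ bounds, so a subsequence converges in $L^2_{\rm loc}$ to some $Y$. By (4.4) again, it is Cauchy in $H^1_{\rm loc}$. Given a test function $\Xi$ for $Y$, choose $0\le\eta\le1$ equal to $1$ on its support. Test $Y_j$ with $\Xi+\eta(Y-Y_j)$ and pass to the limit.

(ii) Normalize the sum of the norms on the right to $1$. By (4.4), $Y$ is bounded in $H^1(B_3)$, and $y$ is bounded in $H^\alpha_{\rm loc}$. Let $\eta$ equal $1$ on $B_1$ and be supported in $B_2$.

After a cutoff, the $j$-th Littlewood–Paley block of $F$ has $L^2$ norm at most $C2^{-j(\sigma-\alpha)}$. Hence, for $0<h<1$,
$$\|\eta\,\delta_hF\|_{H^{-\alpha}}^2\le C\sum_{j\ge0}2^{-2j\sigma}\min\{1,2^jh\}^2\le Ch^{2\sigma}.$$
Applying (4.4) to $Y(\cdot+h,\cdot)$ and $Y$ gives $\|\delta_h(\eta y)\|_{H^\alpha}\le Ch^\sigma$. Taking $h\approx2^{-j}$ shows that the $j$-th block of $\eta y$ has $L^2$ norm at most $C2^{-j(\alpha+\sigma)}$. By Bernstein's inequality, $\eta y$ is bounded in $C^s$ for every $s<\min\{1,\alpha+\sigma-\frac12\}$. Since $\sigma>\frac12$, we can take $s>\alpha$. $\square$

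Put
$$M_Y(r)=\Big(\int_0^\pi|Y(r\cos\vartheta,r\sin\vartheta)|_*^2\sin^a\vartheta\,d\vartheta\Big)^{1/2}.$$
The next lemma is Almgren's monotonicity formula. Its usual proof does not need a comparison principle.

**Lemma 4.3.** *Let $Y\not\equiv0$ be an unforced solution in $B_R$. Then $M_Y$ is positive and nondecreasing, and $\log M_Y$ is convex in $\log r$. If this function is affine with slope $\kappa$, then $Y$ is homogeneous of degree $\kappa$. If also $\kappa=0$, then $Y$ is constant.*

*Proof.* Let $\mathcal E(r)=\int_{B_r}z^a|\nabla Y|_*^2$. Testing with $\pm\eta(r)Y$ gives
$$2\mathcal E=r^{1+a}(M_Y^2)'.$$
By (4.2), $Y$ locally minimizes the energy among functions with nonnegative trace. The inner variations $x\mapsto x+\epsilon\eta(|x|)x$ preserve this class. They give, for a.e. $r$,
$$r\mathcal E'=a\mathcal E+2r^{a}\int_0^\pi|rY_r|_*^2\sin^a\vartheta\,d\vartheta .$$
Write $\mathsf M=M_Y^2$, and let dots denote derivatives in $\log r$. Then
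$$\dot{\mathsf M}=2r^{-a}\mathcal E=2\int_0^\pi\langle Y,rY_r\rangle_*\sin^a\vartheta\,d\vartheta,\qquad\ddot{\mathsf M}=4\int_0^\pi|rY_r|_*^2\sin^a\vartheta\,d\vartheta .$$
Thus $\dot{\mathsf M}\geq0$ and $\dot{\mathsf M}^2\le\mathsf M\ddot{\mathsf M}$, so $\log(\mathsf M+\epsilon)$ is convex. Letting $\epsilon\downarrow0$ gives convexity of $\log\mathsf M$, and hence positivity of $\mathsf M$. In the affine case, equality in the Cauchy–Schwarz inequality gives $rY_r=\kappa Y$. If $\kappa=0$, then $\mathcal E=0$. $\square$

The critical angles enter through the following classification.

**Lemma 4.4.** *Let $Y\not\equiv0$ be a global unforced solution that is homogeneous of degree $\kappa\in(0,1+\alpha)$. Then one of the following holds:*

- *$\kappa=2\alpha$ and $Y=z^{2\alpha}e$ for a constant vector $e$;*
- *$\kappa=\alpha+\gamma(\rho)$ for some $\rho\in\Sigma(A)$, and $y\not\equiv0$.*

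*Proof.* Write $Y=r^\kappa\Theta(\vartheta)$. Then
$$(\sin^a\vartheta\,\Theta')'+\kappa(\kappa+a)\sin^a\vartheta\,\Theta=0.$$
Since $|a|<1$, this is a first-order system for $(\Theta,\sin^a\vartheta\,\Theta')$ with coefficients integrable on $[0,\pi]$. So on $\pm t>0$, $Y$ has trace $y_\pm|t|^\kappa$ and flux $A\mu_\pm|t|^{\kappa-2\alpha}$, for some vectors $y_\pm,\mu_\pm$. The data at one end determine $\Theta$, and the map to the data at the other end is entire in $\kappa$.

For $\alpha<\kappa<2\alpha$, the Poisson extensions of $t_+^\kappa$ and $t_-^\kappa$ span the scalar homogeneous solutions. Thus (2.2) gives
$$L_\kappa A\mu_\pm=\rho_\kappa y_\pm+y_\mp .\tag{4.5}$$
By analytic continuation, (4.5) holds for every $\kappa$. Testing (4.2) away from the origin gives
$$y_\pm\ge0,\qquad\mu_\pm\ge0,\qquad\langle y_\pm,\mu_\pm\rangle=0 .$$

If $\kappa=2\alpha$, then (4.5) reads $y_++y_-=0$. So $y_\pm=0$ and $Y=z^{2\alpha}e$.

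Now let $\kappa\ne2\alpha$, and write $\rho=\rho_\kappa$. By (4.5), $(y_+,y_-)\ne0$. Orthogonality gives $\langle y_+,y_-\rangle_*=-\rho|y_\pm|_*^2$ for both signs. Consequently,
$$L_\kappa\langle\mu_\pm,y_\mp\rangle=L_\kappa^2|A\mu_\pm|_*^2=(1-\rho^2)|y_\mp|_*^2 .\tag{4.6}$$

Suppose that $\mu_+=\mu_-=0$. Then (4.5) and (4.6) force $\rho=-1$ and $y_+=y_-$. In our range, this means $\kappa=2\alpha-1>0$ and $Y=r^{\kappa}y_+$. Test (4.2) with $\eta(r)y_+$, where $\eta\ge0$ and $\eta(0)=1$. The left side is a positive multiple of $\kappa\int_0^\infty\eta'\,dr<0$, a contradiction.

Hence $(\mu_+,\mu_-)\ne0$, and (4.6) gives $L_\kappa>0$ and $|\rho|<1$. Thus
$$\alpha<\kappa-\alpha<1,\qquad0<\sin\pi(\kappa-\alpha)<\sin\pi\alpha.$$
It follows that $\kappa-\alpha>\alpha^*$ and $\kappa-\alpha=\gamma(\rho)$. Finally, (4.5) gives $L_\kappa A(\mu_\mp-\rho\mu_\pm)=(1-\rho^2)y_\pm$, which implies (3.3). $\square$

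**Lemma 4.5.** *Let $Y$ be a global unforced solution with $|Y|\le C(1+r)^{\alpha+\sigma}$, where $\sigma<\gamma(\rho)$ for all $\rho\in\Sigma(A)\cup\{0\}$. Then its trace is constant.*

*Proof.* We may assume that $Y$ is not constant. By Lemma 4.3, the slope of $\log M_Y$ increases to some $\kappa\in(0,\alpha+\sigma]$. By Lemma 4.2, the functions $Y(R\,\cdot)/M_Y(R)$ converge in $H^1_{\rm loc}$ along a sequence $R\to\infty$. The limit $Y_\infty$ satisfies $M_{Y_\infty}(r)=r^\kappa$, so it is homogeneous. Lemma 4.4 forces $\kappa=2\alpha$ and $\partial_tY_\infty=0$. Since $M_Y(R)\le CR^{2\alpha}$, along this sequence
$$\int_{B_{2R}}|Y_t|_*^2\,dm=o(R^{a+4\alpha})=o(R^{2-a}).$$
Fix $h$, and put $V=Y(\cdot+h,\cdot)-Y$. Then $\int_{B_R}|V|_*^2dm=o(R^{2-a})$ along the same sequence.

Inequality (4.3) with radial $\eta$ gives
$$r^{1+a}M_VM_V'\ge\int_{B_r}z^a|\nabla V|_*^2,\qquad(r^{1+a}M_VM_V')'\ge r^{1+a}(M_V')^2,$$
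the latter in distributions. Suppose that $V$ is not constant. By the first inequality, $M_V$ and $M_V'$ are positive for large $r$. By the second, $r^{1+a}M_V'$ is nondecreasing there. Integrating over $(r/2,r)$ gives $M_V(r)\ge cr^{-a}$. Hence $\int_{B_R}|V|_*^2dm\ge cR^{2-a}$, a contradiction.

So $V$ is constant for every $h$, and $y$ is affine. Being nonnegative on $\mathbb R$, it is constant. $\square$

For a modulus $\omega$, write $[\phi]_\omega=\sup_{t\ne t'}|\phi(t)-\phi(t')|/\omega(|t-t'|)$.

**Proposition 4.1.** *Let $0<\sigma_0\le\sigma<\gamma_*(A)$, and put $\omega_\epsilon(h)=h^{\sigma_0}(h+\epsilon)^{\sigma-\sigma_0}$. There is $C_0=C_0(\alpha,A,\sigma_0,\sigma)$ such that*
$$[w]_{\omega_\epsilon}\le C_0[v-Aw]_{\omega_\epsilon}$$
*for every $\epsilon>0$ and every admissible pair with $v,w\in C^{\sigma_0}(\mathbb R)$.*

*Proof.* Suppose that the estimate fails with constant $j$, for each $j$. Choose two points at which half of $[w_j]_{\omega_{\epsilon_j}}$ is attained, and move them to $0$ and $1$. Translations, dilations and positive multiples preserve admissibility, and
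$$\omega_\epsilon(rh)/\omega_\epsilon(r)\le\omega(h):=\max\{h^{\sigma_0},h^\sigma\}.$$
We therefore obtain admissible pairs $(y_j,\mu_j)$ with
$$[w_j]_\omega\le1,\qquad[v_j-Aw_j]_\omega\le1/j,\qquad|w_j(1)-w_j(0)|\ge\tfrac12 .$$
These bounds persist if $\sigma$ is increased, so we may assume $\alpha^*<\sigma<\gamma_*(A)$. Along a subsequence, $w_j-w_j(0)\to w$ and $v_j-v_j(0)\to Aw$ locally uniformly, where $w$ is not constant.

*Step 1: Convergence modulo polynomials.* Let $\ell_j$ be the affine function that agrees with $y_j$ at $0$ and $1$. The kernel
$$k_t(s)=k(t-s)-k(-s)-t\big(k(1-s)-k(-s)\big)$$
has integral zero, and is $O((1+t^2)|s|^{\alpha-3})$ for $|s|>2|t|+2$. Since $1<\alpha+\sigma<2$, we have $\int|k_t(s)|(1+|s|)^\sigma ds\le C(1+|t|)^{\alpha+\sigma}$. Hence
$$y_j(t)-\ell_j(t)=\int k_t(s)(v_j(s)-v_j(0))\,ds$$
converges locally uniformly and is bounded by $C(1+|t|)^{\alpha+\sigma}$.

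For $\phi\in C_c^\infty$,
$$\langle\mu_j,\phi'\rangle=\int w_jD_+^\alpha\phi'\,dt,\qquad\int y_j(-\Delta)^\alpha\phi'\,dt=\int v_jD_+^\alpha\phi'\,dt .\tag{4.7}$$
Here $D_+^\alpha\phi'=O(|t|^{-2-\alpha})$ annihilates constants, and $(-\Delta)^\alpha\phi'=O(|t|^{-2-2\alpha})$ annihilates affine functions. So all terms in (4.7) converge. In particular, there are constant vectors $m_j\ge0$ such that $\mu_j-m_j$ converges in distributions.

*Step 2: The limit system.* Pass to a subsequence along which each component $m_{j,i}$ and each $\ell_{j,i}$ either converges or tends to infinity in norm. There are three kinds of indices.

- Let $S$ be the set of $i$ with $m_{j,i}\to\infty$. Every open interval is charged by $\mu_{j,i}$ for large $j$, and so contains a zero of $y_{j,i}$. Thus $\ell_{j,i}$ is bounded, and $y_{j,i}\to0$ locally uniformly.
- Let $T$ be the set of $i$ for which both sequences converge. These components converge to a complementary pair $(y_T,\mu_T)$, with $|y_T|\le C(1+|t|)^{\alpha+\sigma}$.
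- For any other $i$, a subsequence of $y_{j,i}/\|\ell_{j,i}\|$ tends to a nonzero nonnegative affine function, that is, to a positive constant. Hence $\mu_{j,i}$ vanishes on each compact set for large $j$.

Let $\mu_S=\lim(\mu_j-m_j)_S$. Passing to the limit in the $S$ and $T$ components of (4.7) gives
$$A_{SS}\mu_S'+A_{ST}\mu_T'=0,\qquad\int y_T(-\Delta)^\alpha\phi'\,dt=\langle A^{T|S}\mu_T,\phi'\rangle .\tag{4.8}$$

*Step 3: The Liouville theorem.* If $T\neq\emptyset$, put
$$Y(t,z)=\int\Big(P_z(t-s)-c_1z^{2\alpha}(1+s^2)^{-1/2-\alpha}\Big)y_T(s)\,ds .$$
Since $2\alpha<\alpha+\sigma<2\alpha+1$, the integral converges and $|Y|\le C(1+r)^{\alpha+\sigma}$. On any half-disc, $Y$ is the Poisson extension of a truncation of $y_T$, plus $z^{2\alpha}$ times a smooth function. So its trace is $y_T$, and its flux applied to $\phi'$ is $\int y_T(-\Delta)^\alpha\phi'$. By (4.8), after adding a term $z^{2\alpha}e$ to $Y$, its flux is $A^{T|S}\mu_T$.

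Let a superscript $\epsilon$ denote mollification in $t$, and take $\langle\cdot,\cdot\rangle_*$ relative to $A^{T|S}$. Then
$$\int\langle\nabla Y^\epsilon,\nabla\Xi\rangle_*\,dm=\int\langle\mu_T^\epsilon,\Xi(\cdot,0)\rangle\,dt .$$
For $\Xi=\eta^2Y^\epsilon$, the right side tends to $\int\eta^2y_T\cdot d\mu_T=0$. Hence $Y\in H^1_{\rm loc}$, and $\int\langle\nabla Y,\nabla(\eta^2Y)\rangle_*dm=0$. Also $\int\langle\nabla Y,\nabla\Xi\rangle_*dm\ge0$ whenever $\Xi$ has nonnegative trace. Given a test function $\Xi$ as in Definition 4.2, apply this to $\Xi+\eta^2Y$, with $\eta=1$ on the support of $\Xi$. We conclude that $Y$ is a global unforced solution for $A^{T|S}$.

By Lemma 4.5, $y_T$ is constant. Whether or not $T$ is empty, (4.8) now gives $\mu_T'=0$ and $\mu_S'=0$. By (4.7), $\int wD_+^\alpha\phi'\,dt=0$ for all test functions $\phi$, and by density for all Schwartz functions. So the Fourier transform of $w$ is supported at $0$, and $w$ is a polynomial. Its growth is sublinear, so it is constant. This is a contradiction. $\square$

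## 5. Main result: Regularity and junction exponents for (P)

**Theorem 5.1.** *Suppose that Assumption 3.1 holds, and let an extremal of* (P) *be regular at $\tau\in(t_0,t_f)$. After modification on a null set, $\bar u$ and $p$ are continuous near $\tau$. Put*
$$A=N(\tau)\,\partial_u^2\bar{\mathcal H}(\tau)^{-1}N(\tau)^\top .$$

*(i) Hölder regularity: For every $\sigma$ with $\alpha^*<\sigma<\gamma_*(A)$, there is a neighborhood of $\tau$ on which*
$$\bar u,\,p\in C^\sigma,\qquad\bar X\in C^{\sigma+\alpha},\qquad\theta\in C^{1+\sigma-\alpha}.$$
*In particular, $\bar X$ and $\theta$ are continuously differentiable near $\tau$.*

*(ii) Junction exponents: Let $S=\{i\in\mathcal I:\dot\theta_i(\tau)>0\}$ and $T=\mathcal I\setminus S$. Exactly one of the following holds as $t\to\tau$.*

*(a) The log-Lipschitz estimate*
$$|\bar u(t)-\bar u(\tau)|+|p(t)-p(\tau)|=O\Big(|t-\tau|\log\frac1{|t-\tau|}\Big).$$

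*(b) For some $\rho\in\Sigma(A^{T|S})$,*
$$|\bar u(t)-\bar u(\tau)|+|p(t)-p(\tau)|=O\big(|t-\tau|^{\gamma(\rho)}\big),$$
*and $\bar u(t)-\bar u(\tau)$ is not $O(|t-\tau|^{\gamma'})$ for any $\gamma'>\gamma(\rho)$.*

**Remark 5.1.** By Lemma 3.1, alternative (a) holds whenever at most one active constraint has zero multiplier density at $\tau$. It also holds whenever $A_{ij}\le0$ for all $i\ne j$. For two active constraints whose gradients make an acute angle $\vartheta$ in the metric given by $A$, we have $\gamma_*(A)=\gamma(\cos\vartheta)$. When $\alpha=\frac12$, this equals $\frac12+\frac\vartheta\pi$. All the exponents tend to $1$ as $\alpha\uparrow1$, in agreement with [8].

**Remark 5.2.** In the example of [1, Section 6], one has $f=(X_2,u)$, $G=X_2$, $l=u^2/2$ and $\lambda=1$, so $N=1$. Theorem 5.1 applies at every interior time near which the control stays away from its bounds. Near such a time, $d\theta$ has a density that is Hölder continuous of every order below $1-\alpha$. Point masses at such times can therefore only approximate the true multiplier.

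## 6. Example: Sharpness for fractional linear-quadratic control

Let $A$ be any symmetric positive definite $q\times q$ matrix, and let $N=A^{1/2}$. For $\psi\in C^\infty([-1,1];\mathbb R^q)$ with $\psi(-1)>0$, consider
$$(\textbf{LQ-P})\qquad\min_{u\in L^\infty}\ \frac12\int_{-1}^1|u|^2dt,\qquad{}^CD^\alpha_{-1+}X=u,\quad X(-1)=0,\quad NX(t)\le\psi(t).$$
Every extremal with $\lambda=1$ and bounded control is regular at all interior times. The matrix in Theorem 5.1 is a principal submatrix of $A$, so $\bar u\in C^\sigma_{\rm loc}(-1,1)$ for all $\sigma<\gamma_*(A)$.

**Theorem 6.1.** *In each of the following cases, $\psi$ can be chosen so that* (LQ-P) *has a unique optimal control $\bar u$, which belongs to such an extremal and has the stated behavior.*

*(i) Let $S,T$ be disjoint and $\rho\in\Sigma(A^{T|S})$. The index sets in Theorem 5.1 (ii) at $\tau=0$ are $S$ and $T$, and near $0$,*
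$$\bar u(t)=u_+t_+^{\gamma(\rho)}+u_-t_-^{\gamma(\rho)}+(\text{a smooth function}),\qquad(u_+,u_-)\ne0 .$$

*(ii) Only one constraint is ever active, it has a boundary arc starting at $0$, and for some $c>0$,*
$$|\bar u(t)-\bar u(0)|\sim c\,|t|\log(1/|t|)\qquad\text{as }t\uparrow0 .$$

*Proof.* In case (i), let $(\mu_+,\mu_-)$ be a critical pair of $A^{T|S}$ with cosine $\rho$. In case (ii), take $S=\emptyset$, $T=\{1\}$, $\rho=0$ and $(\mu_+,\mu_-)=(1,0)$, which also satisfies (3.3). Write $\tilde A=A^{T|S}$, $\gamma=\gamma(\rho)$ and $\kappa=\alpha+\gamma$. Define
$$y_\pm=\frac{L_\kappa}{1-\rho^2}\tilde A(\mu_\mp-\rho\mu_\pm),\qquad y^0=y_+t_+^\kappa+y_-t_-^\kappa,\qquad\mu^0=\mu_+t_+^{\gamma-\alpha}+\mu_-t_-^{\gamma-\alpha}.$$
Since $L_\kappa>0$, the pair $(y^0,\mu^0)$ is complementary. Also $\rho_\kappa=\rho$ and $\rho y_\pm+y_\mp=L_\kappa\tilde A\mu_\pm$.

Let $\zeta$ be a cutoff supported in $(-\frac12,\frac12)$. Multiplication by $\zeta$ changes the Fourier transform of $t_\pm^b$ by a function that decreases rapidly at infinity. So (2.2) shows that
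$$\tilde A\,I_-^\alpha(\zeta\mu^0)-D_+^\alpha(\zeta y^0)\in C^\infty(\mathbb R).\tag{6.1}$$
Put
$$\mu_T=\zeta\mu^0,\qquad\mu_S=\zeta\,(e-A_{SS}^{-1}A_{ST}\mu^0),\qquad\mu_i=0\quad(i\notin S\cup T),$$
where the constant vector $e>0$ is so large that $\mu\ge0$. Then $(A\mu)_S$ and $(A\mu)_T-\tilde A\zeta\mu^0$ are smooth. On $[-1,1]$, set
$$w=I_-^\alpha\mu,\qquad p=N^\top w,\qquad\bar u=-p,\qquad\bar X=I_+^\alpha[\mathbb 1_{[-1,1]}\bar u],\qquad d\theta=\mu\,dt.$$

By (6.1), the functions $\psi_S=(N\bar X)_S$ and $\psi_T=(N\bar X)_T+\zeta y^0$ are smooth on $(-1,1]$. Let the other components of $\psi$ be large constants. On $[-1,-\frac12]$, interpolate smoothly between $\psi$ and a large constant, so that $\psi$ is constant near $-1$. Then $\psi\in C^\infty([-1,1])$, and we have constructed an extremal.

For any feasible $(X,u)$, Fubini's theorem and complementarity give
$$\frac12\int|u|^2dt-\frac12\int|\bar u|^2dt=\frac12\int|u-\bar u|^2dt+\int\langle\mu,\psi-NX\rangle\,dt .$$
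Thus $\bar u$ is the unique optimal control.

In case (i), the Fourier transform of $w$ agrees at infinity, up to a rapidly decreasing term, with a nonzero homogeneous function of degree $-1-\gamma$. Since $\gamma$ is not an integer, such functions are spanned by $(\pm i\xi)^{-1-\gamma}$. This gives the expansion. In case (ii), as $t\uparrow0$,
$$w_1'(t)=\frac{1-\alpha}{\Gamma(\alpha)}\int_0^\infty(s-t)^{\alpha-2}s^{1-\alpha}\zeta(s)\,ds\sim\frac{1-\alpha}{\Gamma(\alpha)}\log\frac1{|t|}.\qquad\square$$

**Remark 6.1.** Theorem 6.1 shows that $\gamma_*(A)$ is the exact Hölder threshold for (LQ-P) over all smooth $\psi$, for every $A$. With $q=2$, the cosine $\rho$ can be any number in $(0,1)$, so every exponent in $(\alpha^*,1)$ occurs. Hence $\alpha^*$ is the best exponent common to all regular extremals.

## 7. Proof of Theorem 5.1

Translate so that $\tau=0$. By (3.2), the measures of the inactive constraints vanish near $0$. We write $G$ and $\theta$ for $G_{\mathcal I}$ and $\theta_{\mathcal I}$. Terms indexed by an empty set are omitted. All cutoffs below have small support.

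### 7.1. Localization and boundedness of the adjoint

For a cutoff $\zeta$, put $w_\zeta=I_-^\alpha[\zeta\,d\theta]$. In the interior of $\{\zeta=1\}$, (3.1) gives
$$\bar X=I_+^\alpha[\zeta\bar f]+\text{smooth},\qquad p=B^\top w_\zeta+\hat p_\zeta,\tag{7.1}$$
where
$$\hat p_\zeta=\big(I_-^\alpha[B^\top\zeta\,d\theta]-B^\top w_\zeta\big)+I_-^\alpha[\zeta\,\partial_X\bar{\mathcal H}^\top]+\text{smooth}.\tag{7.2}$$
Since $\bar u$ is interior, $\partial_u\bar{\mathcal H}=0$ a.e. near $0$. That is,
$$N^\top w_\zeta=-\partial_u\bar f^\top\hat p_\zeta-\lambda\varpi\,\partial_u\bar l^\top .$$
In both cases of Definition 3.2, $N(t)\to N(0)$, so $|N^\top w_\zeta|\ge c|w_\zeta|$. Because $d\theta\ge0$, the first term of (7.2) is at most $C|w_\zeta|\operatorname{osc}_{\operatorname{supp}\zeta}B$. It can be absorbed if the support is small. Therefore
$$|w_\zeta|+|p|\le C_\zeta\big(1+I_-^\alpha[\zeta|p|]\big)\qquad\text{a.e. near }0.$$

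By Young's inequality, if $p\in L^r$ near $0$, then $p\in L^{\tilde r}$ on a smaller neighborhood, where $1/\tilde r=\max\{0,1/r-\alpha/2\}$. After finitely many steps, $p$ and $w_\zeta$ are bounded near $0$. By positivity, $w_\zeta$ is then bounded on $\mathbb R$ for every cutoff with sufficiently small support.

Fix one such cutoff $\zeta_0$, and put
$$w_0=w_{\zeta_0},\qquad v_0=-B\bar f,\qquad Z=(t,\bar X,\hat p_{\zeta_0}).$$

**Lemma 7.1.** *The following hold near $0$.*

*(i) $Z\in C^\alpha$.*

*(ii) If $\bar X,\bar u,p\in C^\sigma$ with $0<\sigma<1$, then $Z\in C^s$ for all $s<\min\{1,\sigma+\alpha\}$.*

*(iii) If moreover $\sigma>\alpha^*$ and $d\theta$ has a Hölder continuous density, then $Z\in C^{1+}$.*

*Proof.* Choose $\zeta$ supported where the hypotheses hold. The mapping properties of $I^\alpha_\pm$ give the asserted regularity for $\bar X$, hence for $B$, and for the second term of (7.2). Lemma 2.2 handles the first term. Finally, $\hat p_{\zeta_0}-\hat p_\zeta=B^\top(w_\zeta-w_0)$, and $w_\zeta-w_0$ is smooth near $0$. $\square$

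### 7.2. Reduction to a complementarity system

Let $\delta$ denote the increment between two times $t,t'$ near $0$, outside a fixed null set. Let $Q$ and $\mathcal B$ be the averages of $\partial_u^2\mathcal H$ and $\partial_uf$ over the segment joining the two values of $(t,\bar X,p,\bar u)$.

The matrix $Q$ is uniformly positive definite. In case (a), this follows from the convexity of $U_0$. In case (b), it holds because $\partial_u^2\mathcal H$ is affine in the bounded variable $p$, while $(t,\bar X,\bar u)$ is continuous at $0$. In both cases, $B(t)\mathcal B\to N(0)$ as $t,t'\to0$.

Taking increments in $\partial_u\bar{\mathcal H}=0$, in (7.1) and in the definition of $v_0$ gives
$$Q\,\delta\bar u+\mathcal B^\top\delta p=O(|\delta Z|),\qquad\delta p=B(t)^\top\delta w_0+O(|\delta Z|),\qquad\delta v_0=-B(t)\mathcal B\,\delta\bar u+O(|\delta Z|).$$
Hence
$$|\delta\bar u|+|\delta p|\le C(|\delta w_0|+|\delta Z|),\qquad\delta v_0=A(t,t')\,\delta w_0+O(|\delta Z|),\tag{7.3}$$
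where $A(t,t')=B(t)\mathcal BQ^{-1}\mathcal B^\top B(t)^\top$ is bounded and uniformly positive definite.

**Lemma 7.2.** *Suppose that $Z\in C^s$ near $0$ with $\alpha\le s<1$, and let $0<s'<s$. Let $\Omega\ni0$ be a sufficiently small open interval, and let $\zeta$ be a cutoff supported in $\Omega$. Then*
$$y=-\zeta\bar G,\qquad\mu=\zeta\,d\theta$$
*is an admissible pair, and for all $t,t'\in\mathbb R$ outside a null set,*
$$|\delta v-A(t,t')\,\delta w|\le C|t-t'|^{s'}.\tag{7.4}$$
*Outside $\Omega\times\Omega$, $A(t,t')$ may be taken to be any fixed matrix. If $Z\in C^{1+}$ near $0$, then $v-v_0$ and $w-w_0$ are $C^{1+}$ near $0$.*

*Proof.* Complementarity follows from (3.2). We may assume $\zeta_0=1$ on $\Omega$. By Lemma 2.2 with $b=\zeta$, we have $w-\zeta w_0\in C^s(\mathbb R)$. This function is smooth near $0$.

Let $\zeta_1$ be a cutoff supported in $\Omega$ and equal to $1$ near $\operatorname{supp}\zeta$. Then $y=g(x)$, where
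$$x=(\zeta_1\bar X,\ \zeta_1t,\ \zeta),\qquad g(x)=-x_3G(x_2,x_1).$$
By (7.1) and (2.1), $D_+^\alpha(\zeta_1\bar X)$ is bounded, and near $\operatorname{supp}\zeta$ it differs from $\bar f$ by a smooth function. Lemma 2.1 now gives $v-\zeta v_0\in C^{s'}(\mathbb R)$. It gives $v-\zeta v_0\in C^{1+}(\mathbb R)$ if $Z\in C^{1+}$.

It remains to prove (7.4) for $\zeta v_0$ and $\zeta w_0$. If $t,t'\in\Omega$, this follows from (7.3). Otherwise, $\zeta$ vanishes at one of the two points, and both increments are $O(|\delta\zeta|)$. $\square$

### 7.3. Proof of Theorem 5.1 (i): Hölder regularity

By Lemma 7.1 (i), estimate (7.4) holds with $s'=\alpha/2$. Take $A(t,t')$ to be the identity outside $\Omega\times\Omega$. Lemma 4.1 then gives $w\in C^{\sigma_0}(\mathbb R)$ with $\sigma_0=\alpha/8$, for every cutoff with small support. By (7.4), also $v\in C^{\sigma_0}(\mathbb R)$. By (7.3), $\bar u$ and $p$ have $C^{\sigma_0}$ representatives near $0$. In particular, $A$ is well defined, and $A(t,t')\to A$ as $t,t'\to0$.

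Suppose that $\bar X,\bar u,p\in C^{\sigma_1}$ near $0$, and let
$$\sigma_0\le\sigma_1<\sigma<\min\{\sigma_1+\alpha,\gamma_*(A)\}.$$
By Lemma 7.1 (ii), (7.4) holds with $s'=\sigma$. Let $C_0$ be the constant of Proposition 4.1. Choose $\Omega$ so small that $|A(t,t')-A|\le1/(2C_0)$ on $\Omega\times\Omega$, and set $A(t,t')=A$ elsewhere. Since $\omega_\epsilon(h)\ge h^\sigma$,
$$[w]_{\omega_\epsilon}\le C_0[v-Aw]_{\omega_\epsilon}\le\tfrac12[w]_{\omega_\epsilon}+C,$$
with $C$ independent of $\epsilon$. The left side is finite. Letting $\epsilon\downarrow0$ gives $w\in C^\sigma$, and hence $\bar X,\bar u,p\in C^\sigma$ near $0$.

Finitely many repetitions reach any $\sigma\in(\alpha^*,\gamma_*(A))$. Then (7.1) gives $\bar X\in C^{\sigma+\alpha}$ near $0$, and $\zeta\,d\theta=D_-^\alpha w\in C^{\sigma-\alpha}$. This proves (i).

### 7.4. The frequency of a junction

Fix such a $\sigma$. By Lemma 7.1 (iii), $Z\in C^{1+}$ near $0$. Choose the cutoff in Lemma 7.2 so that these properties hold, and $\dot\theta_S>0$, on a neighborhood of its support. Then $y_S=0$ and $v_S=0$ on $\mathbb R$. Moreover, since $y_T\geq0$ and $y_T(0)=\mu_T(0)=0$,
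$$y_T=O(|t|^{\sigma+\alpha}),\qquad\mu_T=O(|t|^{\sigma-\alpha}).\tag{7.5}$$

Apply the implicit function theorem to $\partial_u\mathcal H=0$, with $p$ given by (7.1). It shows that $v_0=\Phi(Z,w_0)$ near $0$, where $\Phi$ is smooth and $\partial_w\Phi(Z(0),w_0(0))=A$. Subtracting the first-order Taylor polynomial of $\Phi$ leaves a function of $t$ whose seminorm $[\,\cdot\,]_{\sigma,r}$ is $O(r^\sigma)$. The functions $Z$, $v-v_0$ and $w-w_0$ are $C^{1+}$ near $0$. Hence there are $0<\epsilon<\min\{\alpha,2\sigma-1\}$ and $\varphi\in C_c^\infty$, affine near $0$, such that $g:=v-Aw$ satisfies
$$[g-\varphi]_{\sigma,r}\le Cr^{1+\epsilon-\sigma}\qquad\text{for small }r.\tag{7.6}$$
In particular, $g(t)-g(0)=O(|t|)$. Since $w=A^{-1}(v-g)$, (7.3) gives
$$|\bar u(t)-\bar u(0)|+|p(t)-p(0)|\le C\big(|v_T(t)-v_T(0)|+|t|\big).\tag{7.7}$$
If $T=\emptyset$, this proves alternative (a). So assume $T\ne\emptyset$, and write $\tilde A=A^{T|S}$.

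Since $v_S=0$, we have $v_T-\tilde Aw_T=g_T-A_{TS}A_{SS}^{-1}g_S$. Apply $D_-^\alpha$, and use (7.6) and Lemma 2.3. We obtain
$$(-\Delta)^\alpha y_T=\tilde A\mu_T+F_0+F,\qquad F(0)=0,\qquad[F]_{\sigma-\alpha,r}\le Cr^{1+\epsilon-\sigma},$$
with a constant vector $F_0$. Let $Y=P_z*y_T+z^{2\alpha}e$, where $e$ is chosen to cancel $F_0$. Then $Y$ has flux $\tilde A\mu_T+F$, so it is a solution for $\tilde A$ with forcing $F$. The rescaled function $Y(r\,\cdot)$ has forcing $F_r=r^{2\alpha}F(r\,\cdot)$. For each $R$ and small $r$,
$$\|F_r\|_{C^{\sigma-\alpha}(-R,R)}\le C_Rr^{1+\alpha+\epsilon}.\tag{7.8}$$

**Lemma 7.3.** *Put $r_j=2^{-j}$ and $b_j=M_Y(r_j)+r_j^{1+\alpha}$. There is $\kappa\in[0,1+\alpha]$ such that*
$$b_j/b_{j+1}\to2^\kappa,\qquad\|Y(r_j\,\cdot)\|_{L^2(B_1)}\le Cb_j\le C'r_j^\kappa .$$

*Proof.* For large $j$, let $Y^0$ minimize the energy in $B_2$ among functions that have nonnegative trace and agree with $Y(r_j\,\cdot)$ on the semicircle. It is an unforced solution. Test the two variational inequalities with the difference of the two functions. By (7.8),
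$$\|Y(r_j\,\cdot)-Y^0\|_{H^1(B_2)}\le Cr_j^{1+\alpha+\epsilon}.$$
By the trace theorem on semicircles,
$$M_{Y^0}(2^{-i})+r_{j+i}^{1+\alpha}=(1+O(r_j^\epsilon))\,b_{j+i},\qquad i=0,1,2.\tag{7.9}$$
Since $M_{Y^0}$ is nondecreasing, these estimates give $\|Y(r_j\,\cdot)\|_{L^2(B_1)}\le Cb_j$.

By Lemma 4.3, each of the two summands on the left of (7.9) is log-convex in $i$. By the Cauchy–Schwarz inequality, so is their sum. Therefore
$$b_{j+1}^2\le(1+Cr_j^\epsilon)\,b_jb_{j+2}.$$
So for a large constant $C_1$, the sequence $\log_2(b_j/b_{j+1})+C_1r_j^\epsilon$ is eventually nonincreasing. Let $\kappa$ be its limit. The bounds $r_j^{1+\alpha}\le b_j\le C$ imply $0\le\kappa\le1+\alpha$. Summing the inequalities $\log_2(b_j/b_{j+1})\ge\kappa-C_1r_j^\epsilon$ gives $b_j\le Cr_j^\kappa$. $\square$

### 7.5. Proof of Theorem 5.1 (ii): Junction exponents

*The value of $\kappa$.* Suppose that $\kappa<1+\alpha$. Since $b_j=r_j^{\kappa+o(1)}$, we have $r_j^{1+\alpha}/b_j\to0$. By Lemma 7.3, the functions $Y_j=Y(r_j\,\cdot)/b_j$ are bounded in $L^2_{\rm loc}$. By (7.8), their forcings tend to zero. Lemma 4.2 gives a subsequential limit $Y_\infty$, which is a global unforced solution with
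$$M_{Y_\infty}(2^i)=2^{i\kappa}\qquad\text{for all }i\in\mathbb Z.$$
A convex function that is affine on the integers is affine. So by Lemma 4.3, $Y_\infty$ is homogeneous of degree $\kappa$.

If $\kappa\le2\alpha$, then (7.5) and (7.8) show that the traces and fluxes of $Y_j$ tend to zero locally uniformly. Thus $Y_\infty$ has zero trace and zero flux, which excludes both a nonzero constant and a nonzero multiple of $z^{2\alpha}$. By Lemmas 4.3 and 4.4, we conclude that
$$\kappa=\alpha+\gamma(\rho)\quad\text{for some }\rho\in\Sigma(\tilde A),\qquad Y_\infty(\cdot,0)\not\equiv0.\tag{7.10}$$
In particular, $\kappa>1$ in all cases.

*The upper bound.* Apply Lemma 4.2 (ii) to $Y(r\,\cdot)$. By Lemma 7.3 and (7.8), there is $s\in(\alpha,1)$ with $[y_T]_{s,r}\le Cr^{\kappa-s}$ for small $r$. Lemma 2.3 gives
$$|v_T(t)-v_T(0)|\le\begin{cases}C|t|\log(1/|t|),&\kappa=1+\alpha,\\ C|t|^{\kappa-\alpha},&\kappa<1+\alpha.\end{cases}$$
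Together with (7.7) and (7.10), this proves (a) in the first case, and the estimate in (b) in the second.

*The lower bound.* Let $\kappa=\alpha+\gamma(\rho)<1+\alpha$. Suppose that $\bar u(t)-\bar u(0)=O(|t|^{\gamma'})$ for some $\gamma'\in(\gamma(\rho),1)$. Then $|v(t)-v(0)|\le C|t|^{\gamma'}$ on $\mathbb R$. Since $y_T(0)=0$,
$$y_T(t)+y_T(-t)=\int\big(k(t-s)+k(-t-s)-2k(-s)\big)\big(v_T(s)-v_T(0)\big)ds=O(|t|^{\alpha+\gamma'}).$$
Both terms on the left are nonnegative, so $y_T=O(|t|^{\alpha+\gamma'})$. As $\alpha+\gamma'>\kappa$, the trace of $Y_\infty$ vanishes. This contradicts (7.10).

Thus (b) holds when $\kappa<1+\alpha$. The two alternatives are incompatible, and the proof of Theorem 5.1 is complete. $\square$

## 8. Conclusions

We determined the local regularity of regular extremals of Caputo control problems with smooth data and running state constraints. Their multipliers have continuous densities. The Lipschitz continuity of the classical theory is replaced by a pointwise log-Lipschitz estimate, or by one of finitely many exponents given by the critical angles between the constraints. Every one of these exponents occurs in a linear-quadratic problem, and so does the logarithmic loss.

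The results do not cover the endpoints $t_0$ and $t_f$, active control constraints, dependent constraint gradients, or constraints of higher order. We have also not proved that the limit $Y_\infty$ is unique, which would be a step toward a leading-order expansion at every singular junction. Among these questions, a control constraint that switches at a junction seems to need a new idea. The limiting relation between $v$ and $w$ is then nonlinear, and the extension used in Section 4 is not available.
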